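# Consistent estimation of joint distributions for almost every Gibbs random field

Claude

*Autonomous unpublished manuscript*

Consider a finite-valued random field on $\mathbf Z^d$, $d\ge2$, with entropy $H$, and estimate its distribution in a box of side $k$ by block frequencies in a box of side $n$. Steif proved, under a mixing hypothesis, that this estimate is consistent in total variation up to the sharp threshold $k^d\le(\log n^d)/(H+\varepsilon)$. He asked whether the Markov property could replace mixing. We show that, in Banach spaces of interactions with exponential or sufficiently fast polynomial decay, the conclusion holds for almost every interaction in the sense of prevalence. No mixing or temperature hypothesis is made, and the boundary condition is arbitrary. The exceptions obey a finite sample version of the Gibbs phase rule. We also construct a single interaction, arbitrarily weak but slowly decaying, whose sum with any finite range interaction has only ergodic Gibbs measures that satisfy Steif's conclusion. Our perturbations have infinite range. A simple example shows that, for $d\ge3$, the last statement is false without a perturbation.

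*AMS subject classifications.* Primary 62M40; secondary 60G60, 82B20.

*Key words and phrases.* Empirical distributions, Gibbs measures, entropy, prevalence, Gibbs phase rule.

## 1. Introduction

Suppose that we see one realization of an ergodic finite-valued random field on $\mathbf Z^d$ in a box of side $n$. The relative frequencies of the patterns in its subboxes of side $k$ give an estimate of the law of the field in such a subbox. A sequence $k(n)\to\infty$ is called admissible if the total variation error of this estimate tends to 0 a.s. A typical pattern has probability about $\exp(-Hk^d)$, where $H$ is the entropy, and only about $n^d$ patterns are seen. Hence no sequence with $k(n)^d\ge(\log n^d)/(H-\varepsilon)$, $0<\varepsilon<H$, is admissible ([17], Theorem 2.4).

Marton and Shields [12, 13] proved that in one dimension the condition $k(n)\le(\log n)/(H+\varepsilon)$ is sufficient for irreducible Markov chains and for weak Bernoulli processes. Steif [17] obtained the $d$-dimensional statement for fields which are quite weak Bernoulli with summable rate. This is a strong form of asymptotic independence, and it has to be verified model by model. He asked whether entropy alone governs the problem for general Markov random fields.

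Taken literally, the question has a negative answer for $d\ge3$, since a stack of uncoupled Ising layers can store an arbitrary one-dimensional process (Example 2.8). That example is very degenerate. It does not tell us whether the entropy threshold is the rule among Gibbs fields or a special feature of those that mix well. We prove that it is the rule, in three senses.

First, for almost every rapidly decaying interaction, estimation is consistent up to the entropy threshold, under every boundary condition (Theorem 2.4). The error probability is $\exp(-n^{d-o(1)})$. The interaction may be arbitrarily strong, and it need not be ferromagnetic or have any symmetry.

Second, the exceptions obey a phase rule (Theorem 2.5). Add one small random interaction to all members of an $m$-parameter affine family. Then estimation can fail only on a parameter set of Hausdorff dimension at most $m-1$. An error spread over $j$ dimensions can occur only on a set of dimension at most $m-j$, although the estimate has exponentially many coordinates.

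Third, if slow decay is allowed, there is one explicit and arbitrarily weak perturbation which leaves no exceptions (Theorem 2.7). After it is added, the conclusion Steif asked for holds for every finite range interaction, at every temperature and in every ergodic phase.

The perturbed fields are not Markov, although the random perturbation can be chosen to decay faster than exponentially. We do not know whether Lebesgue almost every interaction of a fixed finite range satisfies the conclusion with no perturbation at all.

We now describe the closest earlier work. Concentration inequalities for Gibbs fields are known in particular regimes, such as Dobrushin's and the low temperature Ising model [4]. Csiszár and Talata [6] control empirical *conditional* frequencies for Markov random fields regardless of phase transition, using the coding device of Besag [3]. Our Lemma 3.3 uses the same device. Such arguments do not control the frequencies of the boundary patterns on which one conditions, and that is where the difficulty lies. Generic uniqueness of the stationary Gibbs measure is classical. Israel ([10], Chapter VI) formulated the Gibbs phase rule in terms of Hausdorff dimension, which rests on the theory of singular points of convex functions [1, 2]. These results concern the infinite volume limit. They give no sample size and do not apply to observables that grow with the sample. Lemma 4.1 is a quantitative version of the underlying geometric argument. The use of a small random perturbation to obtain self-averaging is familiar from spin glasses [8], and long range attractive terms are used to produce order in [10], Chapter V.

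The reason for the first two results is as follows. The law inside a $k$-box is almost determined by a thin shell around it, and there are only $\exp(o(k^d))$ shell patterns. A boundary condition changes the free energy per site of the sample by $O(1/n)$, and below the threshold $1/n\le\exp(-ck^d)$. So random energies of size $\exp(-o(k^d))$, attached to the shell patterns, are strong enough to determine the shell frequencies. They are also weak enough to be negligible in the usual norms. Sections 3 and 4 carry this out. The third result has a different proof, which is given in Section 5.

## 2. Definitions and statements of results

Throughout, $d\ge2$, $A$ is a finite set, distances in $\mathbf Z^d$ are taken in the maximum norm and $B_n=\{0,\dots,n-1\}^d$. The shifts of $A^{\mathbf Z^d}$ are $(T^x\eta)(y)=\eta(x+y)$. For a real vector $v$ we let $\|v\|=\frac12\sum_a|v(a)|$, so that $\|p-q\|$ is the total variation distance between probability vectors.

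If $\mu$ is stationary, $\mu_k$ denotes its marginal on $B_k$. Its entropy $H(\mu)$ is the limit, and also the infimum, of $k^{-d}$ times the Shannon entropy of $\mu_k$. The empirical distribution is
$$\hat\mu_k^n(a|\eta)=\frac{|\{x\in B_{n-k+1}:(T^x\eta)|_{B_k}=a\}|}{(n-k+1)^d},\qquad a\in A^{B_k}.$$
We usually suppress $\eta$.

**DEFINITION 2.1.** Let $\mu$ be ergodic, and let $k(n)\to\infty$ with $k(n)\le n$. The sequence is *admissible* for $\mu$ if $\|\hat\mu^n_{k(n)}-\mu_{k(n)}\|\to0$ $\mu$ a.s. It is *below the threshold* for $\mu$ if, for some $\varepsilon>0$ and all large $n$,
$$k(n)^d\le\frac{\log n^d}{H(\mu)+\varepsilon}.\tag{2.1}$$

We allow hard constraints. Fix a nonempty strongly irreducible subshift of finite type $X\subseteq A^{\mathbf Z^d}$. This means that, for some integer $r\ge0$:

(X1) $X$ is obtained by forbidding all translates of certain patterns of diameter at most $r$.

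(X2) If $\eta,\eta'\in X$ and $U,U'\subseteq\mathbf Z^d$ are more than $r$ apart, then some element of $X$ agrees with $\eta$ on $U$ and with $\eta'$ on $U'$.

The main case is $X=A^{\mathbf Z^d}$, with $r=0$.

An *interaction* $\Phi$ assigns to each finite nonempty $U\subseteq\mathbf Z^d$ a real function $\Phi_U$ on $A^U$, in a translation invariant way. Put
$$|\Phi|_{\rm osc}=\sum_{U\ni0}\max\{|\Phi_U(a)-\Phi_U(a')|:a,a'\in A^U\text{ differ only at }0\}.$$
Suppose that this is finite. For finite $\Lambda$ and $\omega\in X$, let $\gamma_\Lambda(\cdot|\omega)$ be the probability measure on $\{\eta\in X:\eta=\omega\text{ off }\Lambda\}$ with weights proportional to
$$\exp\sum_U[\Phi_U(\eta)-\Phi_U(\omega)].$$
The temperature is absorbed in $\Phi$. A *Gibbs measure* is a probability measure on $X$ with these conditional distributions. Stationary Gibbs measures exist, and their ergodic components are Gibbs measures [7, 15]. If $\Phi$ has finite range, its Gibbs measures are Markov random fields. Adding an interaction $\Theta$ multiplies each $\gamma_\Lambda(\eta|\omega)$ by a factor between $\exp(-|\Lambda||\Theta|_{\rm osc})$ and $\exp(|\Lambda||\Theta|_{\rm osc})$.

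Fix a nondecreasing function $w:\{0,1,\dots\}\to[1,\infty)$ such that
$$\frac{w(\ell)}{\ell^d}\to\infty\quad\text{and}\quad\frac{\log w(\ell)}{\ell^d}\to0.\tag{2.2}$$
Examples are $(1+\ell)^p$ with $p>d$, $e^{c\ell}$ and $\exp(\ell^{3/2})$. Let $\mathscr B_w$ be the separable Banach space of interactions with
$$|\Phi|_w=\sum_{U\ni0}w(\operatorname{diam}U)\max|\Phi_U|<\infty.$$
A property holds for *almost every* element of $\mathscr B_w$ if the exceptions lie in a Borel set all of whose translates are null for some compactly supported probability measure. This is the notion of prevalence [5, 9]. In finite dimensions it agrees with "Lebesgue almost every."

**DEFINITION 2.2.** An interaction is *estimable* if it has a unique stationary Gibbs measure $\mu$ and the following holds. For every sequence below the threshold for $\mu$ and all $\rho,\sigma>0$,
$$\sup_{\omega\in X}\gamma_{B_n}\big(\|\hat\mu^n_{k(n)}-\mu_{k(n)}\|>\rho\,\big|\,\omega\big)\le\exp(-n^{d-\sigma})\quad\text{for all large }n.$$

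By Borel–Cantelli, every sequence below the threshold is then admissible. In fact the estimate is a.s. consistent for $\mu$ when the sample is drawn from any Gibbs measure, stationary or not.

**DEFINITION 2.3.** An interaction is *estimable up to $j$ parameters* if there are affine subspaces $\mathscr L_k\subseteq\mathbf R^{A^{B_k}}$ of dimension at most $j$ with the following property. For every ergodic Gibbs measure $\mu$ and every sequence below the threshold for $\mu$,
$$\operatorname{dist}(\mu_k,\mathscr L_k)\to0\quad\text{and}\quad\operatorname{dist}(\hat\mu^n_{k(n)},\mathscr L_{k(n)})\to0\quad\mu\text{ a.s.}$$
Here distances are taken in $\|\cdot\|$.

We now state our main theorem.

**THEOREM 2.4.** *Almost every interaction in $\mathscr B_w$ is estimable. More precisely, for each $\kappa\in(0,1]$ there is a random interaction $\Psi$, with compactly supported law and $|\Psi|_w\le\kappa$, such that for each $\Phi\in\mathscr B_w$ the interaction $\Phi+\Psi$ is a.s. estimable.*

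The same $\Psi$ can be used for a whole phase diagram.

**THEOREM 2.5.** *Let $V$ be an affine subspace of $\mathscr B_w$ of finite dimension $m\ge1$. With probability 1:*

(i) *The set of $\Phi\in V$ for which $\Phi+\Psi$ is not estimable has Hausdorff dimension at most $m-1$.*

(ii) *For $1\le j<m$, the set of $\Phi\in V$ for which $\Phi+\Psi$ is not estimable up to $j$ parameters has Hausdorff dimension at most $m-j-1$.*

(iii) *For every $\Phi\in V$, the interaction $\Phi+\Psi$ is estimable up to $m$ parameters.*

Distinct ergodic measures are mutually singular. So an interaction which is estimable up to $j$ parameters has at most $j+1$ ergodic Gibbs measures, and Theorem 2.5 contains the usual count of coexisting phases. Part (iii) also shows that, at the exceptional parameters, an arbitrarily slowly growing number of independent samples is enough.

**COROLLARY 2.6.** *Almost every $\Psi$ has the following property. Let $\Phi$ be any finite range interaction, $\mu$ any ergodic Gibbs measure for $\Phi+\Psi$ and $\{k(n)\}$ any sequence below the threshold for $\mu$. If $\eta^1,\eta^2,\dots$ are independent with law $\mu$ and $J(n)\to\infty$, then*
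$$E\,\Big\|\frac1{J(n)}\sum_{i=1}^{J(n)}\hat\mu^n_{k(n)}(\cdot|\eta^i)-\mu_{k(n)}\Big\|\to0.$$

With a slowly decaying perturbation, a single sample always suffices.

**THEOREM 2.7.** *For each $\kappa>0$ there is an explicit interaction $\Theta$ with $|\Theta|_{\rm osc}\le\kappa$ which has the following property. For every $\Phi\in\mathscr B_w$ and every ergodic Gibbs measure $\mu$ for $\Phi+\Theta$, every sequence below the threshold for $\mu$ is admissible.*

This applies in particular to all finite range $\Phi$, and the single site conditional probabilities are changed by a factor of at most $e^{\kappa}$. We stress that $\Theta$ is small only in this sense, and not in the norm $|\cdot|_w$. The next example shows that $\Theta$ cannot be replaced by 0. Stacks of Ising layers are a familiar source of examples, and we claim no novelty for it.

**EXAMPLE 2.8.** Let $d\ge3$, and let $k(n)\to\infty$ be nondecreasing with $k(n)^d\le\log n$. There is an ergodic $\pm1$ valued process $\{Y_z\}_{z\in\mathbf Z}$ for which $\{k(n)\}$ is not admissible ([12]; see [17], Theorem 2.3). Given $Y$, put independent low temperature Ising fields on the hyperplanes $\{x_d=z\}$, in the phases $Y_z$. The resulting law $\mu$ is a Gibbs measure for a nearest neighbor interaction. It is ergodic, because $Y$ is ergodic and, given $Y$, the field is mixing under horizontal shifts.

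Majority votes in the $k$ layers of a $k$-box recover the corresponding $Y_z$ except with probability at most $Cke^{-ck}$ [16]. This is summable, so by Lemma 3.1(i) below the fraction of wrongly decoded boxes in the sample tends to 0 a.s. Admissibility for $\mu$ would therefore imply admissibility for $Y$. Thus $\{k(n)\}$ is not admissible for $\mu$, although it is below the threshold.

## 3. A criterion in terms of the pressure

For a function $u$ of the configuration, write $S_nu=\sum_{x\in B_n}u\circ T^x$. Given an ergodic $\mu$ and $\delta>0$, let
$$W_k(\delta)=\{a\in A^{B_k}:\mu_k(a)\ge\exp(-(H(\mu)+\delta)k^d)\}.$$
This set has at most $\exp((H(\mu)+\delta)k^d)$ elements.

**LEMMA 3.1.** *Let $\mu$ be ergodic, $k(n)\to\infty$ and $k(n)/n\to0$.*

(i) *If $h_k\ge0$ and $\int\sup_{l\ge k}h_l\,d\mu\to0$, then $n^{-d}S_nh_{k(n)}\to0$ a.s.*

(ii) *We have $\mu_k(W_k(\delta))\to1$, and $\hat\mu^n_{k(n)}(W_{k(n)}(\delta))\to1$ a.s.*

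PROOF. For (i), apply the ergodic theorem to $\sup_{l\ge k}h_l$ and then let $k\to\infty$. For (ii), let $h_k$ be the indicator of $\{\eta|_{B_k}\notin W_k(\delta)\}$. The Shannon–McMillan–Breiman theorem [11, 14] states that $-k^{-d}\log\mu_k(\eta|_{B_k})\to H(\mu)$ a.s. Hence $h_k\to0$ a.s., and (i) applies. □

For continuous $u$ on $X$, let
$$Z_n(u)=\sum_a\ \max\{e^{S_nu(\eta)}:\eta\in X,\ \eta|_{B_n}=a\},$$
where $a$ runs over the patterns on $B_n$ that occur in $X$. The *pressure* $P(u)=\lim n^{-d}\log Z_n(u)$ exists by subadditivity [15]. Clearly $|P(u)-P(u')|\le\max|u-u'|$.

In the rest of this section $\Phi\in\mathscr B_w$ is fixed, $\varphi=\varphi_\Phi=\sum_{U\ni0}\Phi_U/|U|$, and constants $C$ depend only on $\Phi$, $X$ and $w$. The next lemma is the standard finite size estimate.

**LEMMA 3.2.** *Let $\ell\ge1$, and let $f$ depend only on the coordinates in $[-\ell,\ell]^d$, with $|f|\le1$. Put $u=\varphi+f$. For $\omega\in X$, let $Z_n^\omega(u)$ be the sum of $e^{S_nu(\eta)}$ over all $\eta\in X$ equal to $\omega$ off $B_n$. Then*
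$$|\log Z_n^\omega(u)-n^dP(u)|\le C\ell n^{d-1}\tag{3.1}$$
*and*
$$\int e^{S_nf}\,d\gamma_{B_n}(\cdot|\omega)\le\exp\big(n^d[P(\varphi+f)-P(\varphi)]+C\ell n^{d-1}\big).\tag{3.2}$$

PROOF. If $0\in U$, then at most $d(\operatorname{diam}U)n^{d-1}$ points $x\in B_n$ have $U+x\not\subseteq B_n$. So the terms $\Phi_U$ meeting both $B_n$ and its complement have total size at most $Cn^{d-1}$. In particular,
$$\Big|\sum_{U\cap B_n\ne\emptyset}\Phi_U-S_n\varphi\Big|\le Cn^{d-1}.\tag{3.3}$$
Let the *core* $B_n^-$ be the set of sites at distance more than $r$ from the complement of $B_n$. The same count gives
$$|S_nu(\eta)-S_nu(\eta')|\le C\ell n^{d-1}\quad\text{if }\eta=\eta'\text{ on }B_n^-.\tag{3.4}$$
By (X2), each pattern of $X$ on the core corresponds to at least one, and at most $e^{Cn^{d-1}}$, terms in each of $Z_n(u)$ and $Z_n^\omega(u)$. So these two sums agree up to a factor $e^{C\ell n^{d-1}}$.

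Now tile $B_{mn}$ by $m^d$ translates of $B_n$. By (X2), the patterns on their cores can be chosen independently. Thus
$$\big(Z_n(u)e^{-C\ell n^{d-1}}\big)^{m^d}\le Z_{mn}(u)\le Z_n(u)^{m^d}.$$
Letting $m\to\infty$ proves (3.1). By (3.3), the integral in (3.2) is at most $e^{Cn^{d-1}}Z_n^\omega(\varphi+f)/Z_n^\omega(\varphi)$, and (3.2) follows. □

By (2.2), $k^d/w(\lfloor\delta k\rfloor)\to0$ for every $\delta>0$. We can therefore choose integers $s_k\ge\max(r,1)$, not depending on $\Phi$, with $s_k=o(k)$ and $k^d/w(s_k)\to0$. Define the *shell*
$$\Delta_k=\{-s_k,\dots,k-1+s_k\}^d\setminus B_k.$$
The number of patterns on it is
$$N_k=|A|^{|\Delta_k|}=\exp(o(k^d)).\tag{3.5}$$

Suppose that $\omega,\omega'\in X$ agree on $\Delta_k$. By (X1) they permit the same patterns in $B_k$. The sum $\sum_{U\cap B_k\neq\emptyset}\Phi_U$ for such a pattern differs by at most $2k^d|\Phi|_w/w(s_k)$ between the two boundary conditions. Hence the laws of $\eta|_{B_k}$ under $\gamma_{B_k}(\cdot|\omega)$ and $\gamma_{B_k}(\cdot|\omega')$ are within $\alpha_k$ of each other, for some sequence $\alpha_k\to0$.

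For each $b\in A^{\Delta_k}$, let $\Gamma(\cdot|b)$ be this law for one chosen $\omega\in X$ extending $b$. If there is no such $\omega$, use any probability vector. We regard $\Gamma$ as a linear map from vectors on $A^{\Delta_k}$ to vectors on $A^{B_k}$. It does not increase $\|\cdot\|$. Finally, let $\hat\pi=\hat\pi_k^n$ be the empirical distribution of the shell patterns $(T^x\eta)|_{\Delta_k}$, $x\in B_n$.

**LEMMA 3.3.** *Let $R=k+s_k$ and $n\ge2R$. For all $\omega\in X$, $F\subseteq A^{B_k}$ and $\rho>0$,*
$$\gamma_{B_n}\Big(|\hat\mu_k^n(F)-\Gamma\hat\pi(F)|>\rho+\alpha_k+\frac{dk}n\,\Big|\,\omega\Big)\le2R^d\exp\Big(-2\rho^2\Big(\frac n{4R}\Big)^d\Big).$$

PROOF. Divide $B_{n-k+1}$ into its $R^d$ residue classes modulo $R$. Let $x_1,\dots,x_M$ be one class, so that $M\ge(n/4R)^d$. The boxes $x_i+B_k$ are disjoint subsets of $B_n$, and none meets any of the shells $x_l+\Delta_k$. Let $\mathscr F_i$ be generated by the coordinates outside $\bigcup_{l>i}(x_l+B_k)$, and put
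$$Y_i=I_F\big((T^{x_i}\eta)|_{B_k}\big)-\Gamma\big(F\,\big|\,(T^{x_i}\eta)|_{\Delta_k}\big).$$
Then $Y_i$ is $\mathscr F_i$ measurable, and its second term is $\mathscr F_0$ measurable. Conditioning first on everything outside $x_i+B_k$ shows that $|E(Y_i|\mathscr F_{i-1})|\le\alpha_k$. By the Azuma–Hoeffding inequality, $|M^{-1}\sum Y_i|\le\rho+\alpha_k$ except with probability at most $2e^{-2\rho^2M}$.

Now take a union bound over the classes. The term $dk/n$ accounts for the difference between averaging the shells over $B_{n-k+1}$ and over $B_n$. □

It remains to control $\hat\pi$. A function $f$ on $A^{\Delta_k}$ will also be viewed as a function on $X$. For $\tau\ge0$, let $K_k(\Phi,\tau)$ be the set of probability vectors $p$ on $A^{\Delta_k}$ such that
$$p\cdot f\le P(\varphi+f)-P(\varphi)+\tau\quad\text{for all }f:A^{\Delta_k}\to[-1,1].\tag{3.6}$$
This is a compact convex set.

If $\mu$ is a stationary Gibbs measure, its marginal on $\Delta_k$ belongs to $K_k(\Phi,0)$. To see this, integrate (3.2) with respect to $\mu$, apply Jensen's inequality and let $n\to\infty$. Consequently
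$$\operatorname{dist}\big(\mu_k,\Gamma K_k(\Phi,\tau)\big)\le\alpha_k.\tag{3.7}$$

**LEMMA 3.4.** *For all $\omega\in X$,*
$$\gamma_{B_n}\big(\hat\pi\notin K_k(\Phi,\tau)\,\big|\,\omega\big)\le(n^d+1)^{N_k}\exp(-\tau n^d+Ckn^{d-1}).$$

PROOF. The vector $\hat\pi$ has at most $(n^d+1)^{N_k}$ possible values. For each value $p\notin K_k(\Phi,\tau)$, choose an $f$ violating (3.6). On $\{\hat\pi=p\}$ we have $S_nf=n^d\,p\cdot f$. Now apply Markov's inequality and (3.2). □

Call a set of probability vectors *$(j,\rho)$-thick* if it contains points $p_0,\dots,p_j$ such that each $p_i$, $i\ge1$, is at distance at least $\rho$ from the affine span of $p_0,\dots,p_{i-1}$. A set which is not $(j+1,\rho)$-thick lies within $\rho$ of an affine subspace of dimension at most $j$, namely the span of a maximal such sequence.

Let $D(\Phi)$ be the supremum of those $j\ge0$ for which there are $\delta,\rho>0$ such that
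$$K_k(\Phi,\exp(-\delta k^d))\text{ is }(j,\rho)\text{-thick for infinitely many }k.\tag{3.8}$$
Property (3.8) is preserved when $\delta$ or $\rho$ is decreased, so rational values suffice. For fixed $k,\delta,j$ and $\rho$, thickness is a closed condition on $\Phi$. Thus $D$ is a Borel function on $\mathscr B_w$.

**PROPOSITION 3.5.** *If $D(\Phi)\le j<\infty$, then $\Phi$ is estimable up to $j$ parameters. If $D(\Phi)=0$, then $\Phi$ is estimable.*

PROOF. A diagonal argument gives $\delta_k\to0$ such that, with $\tau_k=\exp(-\delta_kk^d)$, the set $K_k(\Phi,\tau_k)$ lies within $o(1)$ of an affine subspace of dimension at most $j$. Let $\mathscr L_k$ be the image of this subspace under $\Gamma$. Then $\Gamma K_k(\Phi,\tau_k)$ lies within $o(1)$ of $\mathscr L_k$. By (3.7), so does $\mu_k$ for every stationary Gibbs measure $\mu$.

Let $\mu$ be an ergodic Gibbs measure, let $k=k(n)\to\infty$ satisfy (2.1), and put $W=W_k(\varepsilon/2)$. Then $|W|\le n^{d-c}$ for some $c>0$ and all large $n$. Since $k^d=O(\log n)$, each of $R$, $N_k$ and $1/\tau_k$ is $n^{o(1)}$.

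Fix $\rho>0$. Apply Lemma 3.4, and apply Lemma 3.3 to each of the $2^{|W|}$ subsets of $W$. Outside an event of $\gamma_{B_n}(\cdot|\omega)$ probability at most $\exp(-n^{d-o(1)})$, uniformly in $\omega$, the vector $q=\Gamma\hat\pi$ satisfies
$$q\in\Gamma K_k(\Phi,\tau_k)\quad\text{and}\quad\max_{F\subseteq W}|\hat\mu_k^n(F)-q(F)|\le2\rho.$$
For probability vectors, $\|p-q\|=\max_F(p(F)-q(F))=\max_F(q(F)-p(F))$. Therefore
$$\|\hat\mu_k^n-q\|\le2\rho+\min\{\hat\mu_k^n(W^c),\,q(W^c)\}.\tag{3.9}$$
Integrate over $\omega$ with respect to $\mu$. Borel–Cantelli and Lemma 3.1(ii) give $\limsup\operatorname{dist}(\hat\mu_k^n,\mathscr L_k)\le2\rho$ a.s. This proves the first assertion.

If $j=0$, then $\mathscr L_k$ is a point. Any two stationary Gibbs measures then satisfy $\|\mu_k-\mu_k'\|\to0$, and so they are equal. The unique such $\mu$ is ergodic. Moreover $\|q-\mu_k\|\to0$ uniformly over $q\in\Gamma K_k(\Phi,\tau_k)$, and hence $q(W^c)\to0$ uniformly. By (3.9), for large $n$ we have $\|\hat\mu_k^n-\mu_k\|\le3\rho$ outside the exceptional event. □

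## 4. Proofs of Theorems 2.4 and 2.5

We first show that sets like (3.6) are rarely thick. It matters that the bound has the full power $\tau^j$ and is only polynomial in $N$.

**LEMMA 4.1.** *Let $Q:\mathbf R^N\to\mathbf R$ be continuous, and let $j\ge1$, $\tau>0$, $0<\rho\le1$ and $0<\lambda\le1/2$. For $g\in\mathbf R^N$, let $K(g)$ be the set of probability vectors $p$ with*
$$p\cdot f\le Q(g+f)-Q(g)+\tau\quad\text{for all }f\in[-1,1]^N.$$
*If $g$ is uniform on $[-\lambda,\lambda]^N$, then $K(g)$ is $(j,\rho)$-thick with probability at most*
$$C_j\big((N/\rho)^{2j+1}\,\tau/\lambda\big)^j,$$
*where $C_j$ depends only on $j$.*

PROOF. Write $|\cdot|$ for the Euclidean norm. Suppose that $p_0,\dots,p_j$ witness thickness. Each is at Euclidean distance at least $\rho/\sqrt N$ from the affine span of its predecessors. So the vectors $p_i-p_0$ span a parallelepiped of $j$-dimensional volume at least $(\rho/\sqrt N)^j$. By the Cauchy–Binet formula, there is a set $I$ of $j$ coordinates on which the simplex with vertices $p_i$ projects to a simplex of volume at least $(\rho/N)^j/j!$.

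The projected simplex lies in $[0,1]^I$, so its surface area is at most $2j$. Its inradius is $j$ times its volume divided by its surface area. Since $K(g)$ is convex, its projection to $\mathbf R^I$ therefore contains a ball of radius
$$\beta=\frac{(\rho/N)^j}{2\,j!}.$$

Now fix $I$ and fix the coordinates of $g$ outside $I$. Suppose that $g\ne g'$ are two points of this section of the cube for which the projections of $K(g)$ and $K(g')$ contain balls of radius $\beta$. Suppose also that the centers $z,z'$ of these balls satisfy $|z-z'|\le\beta$. Let $p\in K(g)$ and $p'\in K(g')$. Use $f=g'-g$ for $p$ and $f=g-g'$ for $p'$, and add the two inequalities. This gives
$$(p-p')\cdot(g'-g)\le2\tau.$$
With $e=(g'-g)/|g'-g|$, choose $p$ projecting to $z+\beta e$ and $p'$ projecting to $z'-\beta e$. The left side is then at least $\beta|g'-g|$. Hence $|g'-g|\le2\tau/\beta$.

The possible centers are covered by at most $(2\sqrt j/\beta)^j$ cubes of diameter at most $\beta$. So the points of the section for which such a ball exists are covered by that many sets of diameter at most $2\tau/\beta$. Each of these sets has outer measure at most $(2\tau/\beta)^j$.

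Dividing by $(2\lambda)^j$, integrating over the other coordinates and summing over the at most $N^j$ choices of $I$ gives the bound $(2\sqrt j\,N\tau/(\beta^2\lambda))^j$. □

We now define $\Psi$. Let
$$\lambda_k=\frac{\kappa}{2k^2\,|\Delta_k|\,w(k+2s_k)}.$$
By (2.2),
$$1/\lambda_k=\exp(o(k^d)).\tag{4.1}$$
Let the variables $g_k(b)$, for $k\ge1$ and $b\in A^{\Delta_k}$, be independent, with $g_k(b)$ uniform on $[-\lambda_k,\lambda_k]$. Let $\Psi^k$ be the interaction whose only nonzero terms are
$$\Psi^k_{x+\Delta_k}(\eta)=g_k\big((T^x\eta)|_{\Delta_k}\big),\qquad x\in\mathbf Z^d,$$
and put $\Psi=\sum_k\Psi^k$. Since $|\Psi^k|_w\le\kappa/(2k^2)$, we have $|\Psi|_w\le\kappa$. The law of $\Psi$ is supported on a continuous image of a product of compact intervals.

The function $\varphi_{\Psi^k}$ is an average of translates of $g_k$. Replacing it by $g_k$ changes sums over $B_n$ by $o(n^d)$, and so changes no pressure. Hence, given $\Phi$ and all $g_l$ with $l\ne k$, the set $K_k(\Phi+\Psi,\tau)$ is the set $K(g_k)$ of Lemma 4.1 for
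$$Q(g)=P(\varphi_{\Phi+\Psi-\Psi^k}+g).$$
By (3.5) and (4.1), for fixed $j\ge1$ and $\rho\in(0,1]$,
$$\operatorname{Prob}\big(K_k(\Phi+\Psi,\tau)\text{ is }(j,\rho)\text{-thick}\big)\le\tau^j\exp(o(k^d)),\tag{4.2}$$
uniformly in $\Phi$ and $\tau$.

**PROPOSITION 4.2.** *Let $V\subseteq\mathscr B_w$ be an affine subspace of finite dimension $m\ge0$, and let $j\ge1$. Almost surely, the set $\{\Phi\in V:D(\Phi+\Psi)\ge j\}$ has Hausdorff dimension at most $m-j$ if $j\le m$, and is empty if $j>m$.*

PROOF. It suffices to treat fixed rational $\delta>0$ and $\rho\in(0,1]$ in (3.8), and a fixed bounded subset $V'$ of $V$. Put $\tau_k=\exp(-\delta k^d)$. For each $k$, cover $V'$ by $O(\tau_k^{-m})$ balls of radius $\tau_k$, chosen independently of $\Psi$. If $\Phi$ lies in the ball with center $\Phi'$, then $\max|\varphi_\Phi-\varphi_{\Phi'}|\le\tau_k$, and so
$$K_k(\Phi+\Psi,\tau_k)\subseteq K_k(\Phi'+\Psi,3\tau_k).$$
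Mark the ball if the set on the right is $(j,\rho)$-thick. Every $\Phi\in V'$ for which $\Phi+\Psi$ satisfies (3.8) lies in a marked ball for infinitely many $k$.

Let $M_k$ be the number of marked balls at stage $k$. By (4.2), $EM_k\le\tau_k^{j-m}\exp(o(k^d))$. Thus, for every $t>m-j$,
$$\sum_kM_k\tau_k^t<\infty\quad\text{a.s.}$$
If $j\le m$, this shows that the points lying in marked balls at infinitely many stages form a set of $t$-dimensional Hausdorff measure 0. Let $t$ decrease to $m-j$ along a sequence. If $j>m$, take $t=0$ to see that only finitely many balls are ever marked. □

PROOF OF THEOREMS 2.4 AND 2.5. Proposition 4.2 with $V=\{\Phi\}$ and $j=1$ gives $D(\Phi+\Psi)=0$ a.s. Since $\{D\ge1\}$ is a Borel set, Proposition 3.5 gives Theorem 2.4. The three parts of Theorem 2.5 follow in the same way, by applying Proposition 4.2 to the events $D\ge1$, $D\ge j+1$ and $D\ge m+1$. □

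PROOF OF COROLLARY 2.6. The finite range interactions form a countable union of finite-dimensional spaces. By Theorem 2.5(iii), almost every $\Psi$ is such that each $\Phi+\Psi$ with $\Phi$ of finite range is estimable up to $m$ parameters for some finite $m$.

Write $k=k(n)$ and $J=J(n)$. Let $v_i$ be a point of $\mathscr L_k$ nearest to $\hat\mu_k^n(\cdot|\eta^i)$, selected by a fixed rule. The $v_i$ are i.i.d., and $\|v_i\|\le2$ for large $n$. By bounded convergence, $E\|v_i-\hat\mu_k^n(\cdot|\eta^i)\|\to0$. Since $E\hat\mu_k^n=\mu_k$, also $\|Ev_i-\mu_k\|\to0$.

The vectors $v_i-Ev_i$ have norm at most 4 and lie in a linear space of dimension at most $m$. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals have norm 1. Estimating each coordinate by its variance gives
$$E\Big\|\frac1J\sum_{i=1}^J(v_i-Ev_i)\Big\|\le\frac{4m}{\sqrt J}\to0.\qquad\square$$

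## 5. Proof of Theorem 2.7

The interaction $\Theta$ will reward convex functions of the block frequencies in large boxes. If these frequencies varied from one box of side $L$ to another, we could increase the reward by putting similar boxes next to each other. The price is the entropy of a label describing the frequencies. This is roughly $\exp(Hk^d)$ per box, which is small per site just when $L^d$ exceeds $\exp(Hk^d)$.

Let $p_k^L(\eta)$ be the empirical distribution of $(T^x\eta)|_{B_k}$, $x\in B_L$. An *index* is a triple of integers $i=(t,k,v)$ with $1\le k\le t$ and $0\le v\le t^2$. We call $t$ its *level*, and we put $\theta_i=e^{-v/t}$. For a probability vector $p$ on $A^{B_k}$, let
$$G_i(p)=\sum_a(p(a)-\theta_i)^+=\max_{F\subseteq A^{B_k}}\big(p(F)-\theta_i|F|\big).\tag{5.1}$$
This function is convex, takes values in $[0,1]$ and satisfies $|G_i(p)-G_i(q)|\le\|p-q\|$. The maximum is attained at $F=\{a:p(a)>\theta_i\}$, a set with at most $e^t$ elements.

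Let $L_j=2^{j^3}$ and, with $c_0>0$ to be chosen, define
$$\psi=c_0\sum_{i=(t,k,v)}\ \sum_{j\ge1}e^{-\sqrt t}\,j^{-2}\,G_i\big(p_k^{L_j}\big).\tag{5.2}$$
There are at most $2t^3$ indices of level $t$, so the series converges uniformly. Let $\Theta$ be the interaction obtained by attaching the $(i,j)$ term of (5.2), composed with $T^x$, to the box $x+B_{L_j+k-1}$.

A change at one site affects $k^d$ blocks. Each block enters $L^d$ of the vectors $p_k^L(T^x\eta)$, with weight $L^{-d}$ in each. Hence
$$|\Theta|_{\rm osc}\le c_0\sum_i\sum_je^{-\sqrt t}j^{-2}k^d.$$
The sum is finite, and we choose $c_0$ so that the right side is at most $\kappa$.

From now on $\Phi\in\mathscr B_w$, $\varphi=\varphi_\Phi$, and $\mu$ is an ergodic Gibbs measure for $\Phi+\Theta$. Constants may also depend on $c_0$. The next lemma is the usual variational property. We include the proof because $\Theta$ is controlled only in $|\cdot|_{\rm osc}$.

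**LEMMA 5.1.** *Every stationary probability measure $\nu$ on $X$ satisfies*
$$H(\nu)+\int(\varphi+\psi)\,d\nu\le H(\mu)+\int(\varphi+\psi)\,d\mu.$$

PROOF. First keep only finitely many terms in (5.2). The resulting interaction lies in $\mathscr B_w$. Let $u'$ be $\varphi$ plus the retained terms, and let $\Lambda$ be $B_n$ enlarged by $r$ on every side. For $\eta,\omega\in X$, the number of elements of $X$ equal to $\eta$ on $B_n$ and to $\omega$ off $\Lambda$ is between 1 and $e^{Cn^{d-1}}$. By (3.1), (3.3) and (3.4), their total $\gamma_\Lambda(\cdot|\omega)$ probability is
$$\exp\big(S_nu'(\eta)-n^dP(u')+O(n^{d-1})\big).$$
The omitted terms can be made arbitrarily small both in $|\cdot|_{\rm osc}$ and in supremum norm. So, with $u=\varphi+\psi$,
$$\log\mu_n(\eta|_{B_n})=S_nu(\eta)-n^dP(u)+o(n^d),$$
uniformly in $\eta\in X$. The relative entropy of $\nu_n$ with respect to $\mu_n$, divided by $n^d$, therefore tends to $P(u)-H(\nu)-\int u\,d\nu$. This limit is nonnegative, and it is 0 for $\nu=\mu$. □

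For stationary $\nu$, let
$$V_{i,j}(\nu)=\int G_i\big(p_k^{L_j}\big)\,d\nu.$$
Since $L_j$ divides $L_{j+1}$, convexity shows that $V_{i,j}(\nu)$ is nonincreasing in $j$. By the ergodic theorem, $V_{i,j}(\mu)\to G_i(\mu_k)$ as $j\to\infty$. Put
$$M_j=\lfloor\log L_j^d-j^2\rfloor,$$
so that $M_j\sim(d\log2)j^3$.

**LEMMA 5.2.** *There is a constant $C$ such that, for all large $j$ and every index $i$ of level $t\le M_j$,*
$$V_{i,j}(\mu)-V_{i,j+1}(\mu)\le j^C\exp\big(\sqrt t-\sqrt{M_j}\big).$$

PROOF. Write $L=L_j$ and $M=M_j$. For large $j$ we have $M\le L_{j-1}$. Call an index *low* if its level is at most $M$. For each low index let
$$F_i(\eta)=\{a:p_k^L(\eta)(a)>\theta_i\},$$
and let the *label* $\xi(\eta)$ be the list of these sets. There are at most $2M^4$ low indices, and each $F_i$ has at most $(|A|^{M^d}+1)^{e^M}$ possible values. So the Shannon entropy of the label under $\mu$ is at most $CM^{d+4}e^M$.

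We construct a competitor $\nu$. Draw one label $\xi$ according to its law under $\mu$. Tile $\mathbf Z^d$ by the boxes $x+B_L$, $x\in L\mathbf Z^d$. Given $\xi$, fill the cores of the tiles independently, each according to the conditional law of $\eta|_{B_L^-}$ given $\xi$ under $\mu$.

By (X2) and compactness, this partial configuration extends to an element $\zeta$ of $X$. We may take the law of $\zeta$, given each value of $\xi$, to be invariant under $L\mathbf Z^d$. Indeed, start with the lexicographically first extension, average its law over these translations and pass to a weak limit point. This does not change the law on the cores. Finally, shift $\zeta$ by an independent uniform element of $B_L$. Let $\nu$ be the resulting law, and let $\nu^\xi$ be the conditional law given $\xi$. All these measures are stationary.

We compare $\nu$ with $\mu$ term by term.

*Entropy.* Given $\xi$, the cores are independent. The conditional entropy of each is at least $(L-2r)^dH(\mu)$ minus the entropy of $\xi$. By concavity of entropy, the final random shift does not decrease the entropy per site. Hence
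$$H(\nu)\ge H(\mu)-C/L-CM^{d+4}e^ML^{-d}.\tag{5.3}$$

*The interaction $\Phi$.* Without conditioning on $\xi$, a single core has the same law as under $\mu$. By (3.4),
$$\int\varphi\,d\nu\ge\int\varphi\,d\mu-C/L.\tag{5.4}$$

*Low indices at scales $l<j$.* The function $G_i(p_k^{L_l})$ depends on a box of side at most $2L_{j-1}$. After the random shift, this box lies in a single core except with probability at most $CL_{j-1}/L$. Therefore
$$V_{i,l}(\nu)\ge V_{i,l}(\mu)-CL_{j-1}/L.\tag{5.5}$$

*Low indices at scales $l\ge j$.* All but a fraction $Ck/L$ of the boxes $x+B_k$, $x\in B_L$, lie in $B_L^-$. So $\nu_k^\xi$ is within $Ck/L$ of $E_\mu(p_k^L|\xi)$. The set $F_i$ is determined by $\xi$. Use this set as a trial set in (5.1) under $\nu^\xi$, and recall that it is the maximizing set for $p_k^L(\eta)$. We obtain
$$\begin{aligned}V_{i,l}(\nu)&\ge E\big[\nu_k^\xi(F_i)-\theta_i|F_i|\big]\\&\ge E_\mu\big[p_k^L(F_i)-\theta_i|F_i|\big]-Ck/L\\&\ge V_{i,j}(\mu)-CL_{j-1}/L.\end{aligned}\tag{5.6}$$

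*The remaining indices.* Their total weight in (5.2) is at most $C\sum_{t>M}t^3e^{-\sqrt t}\le CM^4e^{-\sqrt M}$.

Insert this bound and (5.3)–(5.6) in Lemma 5.1. The result is
$$\sum_{i\text{ low}}\ \sum_{l\ge j}e^{-\sqrt t}\,l^{-2}\big(V_{i,j}(\mu)-V_{i,l}(\mu)\big)\le C\Big(\frac{L_{j-1}}{L}+\frac{M^{d+4}e^M}{L^d}+M^4e^{-\sqrt M}\Big).$$
For large $j$, both $L_{j-1}/L$ and $e^M/L^d$ are at most $e^{-j^2}$, while $\sqrt M=O(j^{3/2})$. So the right side is at most $j^Ce^{-\sqrt M}$. Every term on the left is nonnegative. Keeping only the term with the given $i$ and $l=j+1$ proves the lemma. □

PROOF OF THEOREM 2.7. Write $H=H(\mu)$, and let $k(n)\to\infty$ satisfy (2.1). For large $k$, put
$$t_k=\lceil(H+\varepsilon/3)k^d\rceil,\qquad j_k=\min\{j:M_j\ge(H+2\varepsilon/3)k^d\},\qquad L(k)=L_{j_k}.$$
Then $t_k\ge k$, because $d\ge2$. Since $M_{j+1}/M_j\to1$,
$$\log L(k)^d=(H+2\varepsilon/3+o(1))k^d.\tag{5.7}$$
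There is a $c>0$ such that $\sqrt{t_k}\le(1-c)\sqrt{M_j}$ for all large $k$ and all $j\ge j_k$. Sum Lemma 5.2 over $j\ge j_k$. For some $c'>0$, all large $k$ and every index $i=(t_k,k,v)$, this gives
$$V_{i,j_k}(\mu)-G_i(\mu_k)\le\exp(-c'k^{d/2}).\tag{5.8}$$

Let $W=W_k(\varepsilon/3)$. For $a\in W$, let $\theta(a)$ be the smallest of the numbers $e^{-v/t_k}$, $0\le v\le t_k^2$, which is at least $\mu_k(a)$. Since $\mu_k(a)\ge e^{-t_k}$, we have $\theta(a)\le e^{1/t_k}\mu_k(a)$. Define
$$R_k(p)=\sum_{a\in W}(p(a)-\theta(a))^+,\qquad h_k=R_k\big(p_k^{L(k)}\big).$$
The left side of (5.8) equals
$$\sum_a\Big[E_\mu\big(p_k^{L(k)}(a)-\theta_i\big)^+-\big(\mu_k(a)-\theta_i\big)^+\Big].$$
Each summand is nonnegative by Jensen's inequality. When $a\in W$ and $\theta(a)=\theta_i$, the subtracted term is 0. Summing over $v$ gives
$$\int h_k\,d\mu\le(t_k^2+1)\exp(-c'k^{d/2}).$$
This is summable in $k$. By Lemma 3.1(i), $n^{-d}S_nh_{k(n)}\to0$ a.s.

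Now let $k=k(n)$. By (2.1) and (5.7), $L(k)/n\to0$. Comparing the weights given to the individual blocks shows that
$$\Big\|\hat\mu_k^n(\cdot|\eta)-\frac1{n^d}\sum_{x\in B_n}p_k^{L(k)}(T^x\eta)\Big\|\le\frac{C(L(k)+k)}n\to0.$$
The function $R_k$ is convex, and $|R_k(p)-R_k(q)|\le\|p-q\|$. Hence
$$R_k(\hat\mu_k^n)\le n^{-d}S_nh_k+o(1)\to0\quad\text{a.s.}$$
Finally,
$$\|\hat\mu_k^n-\mu_k\|=\sum_a\big(\hat\mu_k^n(a)-\mu_k(a)\big)^+\le\hat\mu_k^n(W^c)+R_k(\hat\mu_k^n)+\big(e^{1/t_k}-1\big).$$
The first term on the right tends to 0 a.s. by Lemma 3.1(ii), and the other two also tend to 0 a.s. Thus $\{k(n)\}$ is admissible for $\mu$. □
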